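# Counting the Networks That Approximate a Deep Binary Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the densely connected networks with $\pm1$ weights and sign activations whose outputs, on uniform inputs, have overlap at least $q$ with those of a random reference network of the same shape. The width $N$ tends to infinity at fixed depth $L$ and fixed $q$. We prove that the entropy, in units of $N^2$ bits, lies within absolute constant factors of $M=\min\{L,\,2\ln(1/q)/\ln(\pi/2)\}$ and equals $M$ up to an error $O(\ln(2+M))$. In deep networks at small overlap, this is more than five times the entropy that Li and Saad obtained from independent weight flips. Their layerwise convergence nevertheless holds for arbitrary correlations between the networks: outside a vanishing fraction of weight space, two networks with overlap $q$ nearly coincide, up to symmetries, in all but their last $\ln(1/q)/\ln(\pi/2)+O(1)$ layers.

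---

The number of networks that approximate a target within a given error is a starting point for the statistical mechanics of learning [1]. It also underlies explanations of generalization based on weight-space volume [2]. For a single perceptron the count is elementary, because the error depends on one angle. In a deep network, a change in one layer can be partly undone in another, so the distances between corresponding weight matrices no longer determine the error.

Li and Saad [3] approached the problem by flipping the weights of a random reference network independently, with one flip probability per layer, and maximizing the entropy at a fixed output error. They found that early layers align with the reference first. Their calculation leaves open how many other candidates exist, and whether those need resemble the reference at all. Later studies treated finite-width fluctuations under prescribed perturbations [4] and the distribution of functions of a few input bits [5]. The full density of states has been sampled numerically [6], and volume lower bounds are known when the candidate is wider than the reference [7]. We know of no earlier upper bound on the count that is independent of the depth.

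In this Letter, we determine how far the entropy of Ref. [3] can be increased for densely connected binary networks. We construct a much larger family of candidates, and we prove that no family is larger to leading order at small overlap. The proofs are in the Supplemental Material.

*The model.*– Let $N$ be odd, so that no local field vanishes. A network $w$ consists of $L$ matrices $w^l\in\{-1,1\}^{N\times N}$ and computes

$$
s^0=x,\qquad h^l=A^ls^{l-1},\qquad s^l=\operatorname{sgn}h^l,\qquad A^l=w^l/\sqrt N ,\tag{1}
$$

where $x$ is uniform on $\{-1,1\}^N$. Two networks have overlap $Q(w,w')=N^{-1}\mathbb E_x[s^L\cdot s'^L]$ and error $\varepsilon=(1-Q)/2$. For a uniformly random reference $\hat w$, define

$$
S(q)=\frac1{N^2}\log_2\#\{w:\ Q(\hat w,w)\ge q\}.\tag{2}
$$

An unconstrained layer contributes one unit, so $0\le S\le L$.

In these units, independent flips [3] give

$$
S_{\rm flip}(q)=\max\Big\{\sum_l H_2(p^l):\ q^L\ge q\Big\},\qquad q^l=\frac2\pi\arcsin\big[(1-2p^l)q^{l-1}\big],\tag{3}
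$$

where $q^0=1$ and $H_2$ is the binary entropy in bits.

*Entropy of all candidates.*– The full count is governed by

$$
D(q)=\frac{2\ln(1/q)}{\ln(\pi/2)}\approx4.43\ln\frac1q .\tag{4}
$$

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Fix $L\ge1$ and $0<q<1$, and put $M=\min\{L,D(q)\}$. With probability tending to one as $N\to\infty$,

$$
cM\le S(q)\le CM,\qquad M-C\ln(2+M)\le S(q)\le M+C .\tag{5}
$$

Thus the total entropy at a fixed error below $1/2$ stays bounded however many layers are added. For $q=e^{-tL}$ with $t>0$, taking $N\to\infty$ and then $L\to\infty$ gives the exact entropy per weight,

$$
S/L\ \longrightarrow\ \min\{1,\ t/t_c\},\qquad t_c=\tfrac12\ln(\pi/2).\tag{6}
$$

Independent flips fall short at both ends of the range of overlaps (Sec. F). As $q\to0$, they give at most $(\kappa+o(1))\ln(1/q)$ at any depth, with $\kappa\approx0.76$. When $L\ge D(q)$, the true entropy is therefore asymptotically at least $5.8$ times larger.

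As $\varepsilon\to0$, they give at most $C\varepsilon^2\ln(1/\varepsilon)$, while the true entropy is of order $\varepsilon$. This second gap has a simple cause: the error can be concentrated on a few outputs. If each output separately must have error at most $\varepsilon$, the bound $C\varepsilon^2\ln(1/\varepsilon)$ holds for the full count, for small $\varepsilon$ and every depth (Sec. D).

*Layerwise convergence.*– The upper bound rests on a rigidity property. By a *symmetry* we mean a permutation of the neurons within each hidden layer, combined with sign changes of all weights entering and leaving chosen hidden neurons. Symmetries preserve the function computed.

**Theorem 2.** There is an absolute constant $C$ and, for each $L$, a set of *regular* networks containing a fraction $1-o(1)$ of all networks, with the following property. Fix $0<q<1$. If $w,w'$ are regular and $Q(w,w')\ge q$, then after a symmetry is applied to $w'$, the fraction of differing weights in layer $l$ is at most

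$$
2^{-2^j}+o(1)\qquad\text{whenever } j\ge0,\quad 1\le l\le L-\tfrac12D(q)-C-j .\tag{7}
$$

The coefficient $1/2$ cannot be reduced (Sec. E4). Classical identifiability theorems, such as Fefferman's for generic sigmoidal networks [8], assume that two functions are equal. Here any fixed positive correlation suffices.

To prove Theorem 2, we extend the recursion in Eq. (3) to two networks with an arbitrary relation between their weights. Each activation is split into a linear part and a nonlinear residual. This splitting is familiar from deep Gaussian equivalence [9]. The closest formulation is that of Schröder, Dmitriev, Cui and Loureiro [10], who conjectured a covariance recursion for networks with correlated corresponding rows and studied it by Wiener chaos expansions. Counting requires hypotheses on each network separately, with any neuron allowed to correlate with neurons in any layer of the other network. Our proof uses the feature maps of compositional kernels [11], the principle that small tensor contractions imply Gaussianity [12], and graph-sum estimates in the manner of Mingo and Speicher [13].

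*Candidates with nearly free layers.*– A random layer transmits the linear part of a signal with amplitude $\sqrt{2/\pi}$. Suppose a candidate separates from the reference $m$ layers before the output. If its remaining layers look random, both networks attenuate the common signal. The overlap is then about $(2/\pi)^m$, which permits $m\approx D(q)/2$.

The candidate can avoid its share of this loss at little cost. We divide the neurons into blocks of size $m^2$, and give all weights between two blocks a common random bias of order $1/m$. The bias is tuned so that block averages propagate with unit gain, as signals do at the edge of chaos [14]. This costs $O(m^{-2})$ bits per weight. A suitable output layer then achieves overlap $(2/\pi)^{m/2}$, up to a power of $m$, so that about $D(q)$ layers are nearly free.

These candidates are not regular. They are still covered by the upper bound, because we count the regular references near each *arbitrary* candidate and then exchange the order of counting.

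In summary, the entropy of candidates around a random binary network is now determined up to constant factors at every depth and positive overlap, and with its leading constant when $M$ is large. The logarithmic gap in Eq. (5) remains open. So does the prediction of Ref. [3] that the early layers of a typical candidate match the reference exactly. We do not treat continuous weights, sparse connections or depths growing with $N$.

---

# Supplemental Material

The letters $c,C$ denote positive absolute constants that may change between occurrences. In Secs. A–E, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They may depend on fixed parameters such as $L$ and $q$, but are uniform over neurons. A *neuron* is a unit in one of the layers $1,\dots,L$. "With high probability" means with probability $1-o(1)$. We write

$$
\mu=\sqrt{2/\pi},\qquad\lambda=\mu^2,\qquad\nu=1-\lambda,\qquad\tau=N^{-1/3},
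$$

so that $q=\mu^{D(q)}$.

## A. Vector Representation of a Network

### 1. Definition

Expand $\operatorname{sgn}=\sum_{k\text{ odd}}a_k\mathrm{He}_k/\sqrt{k!}$ in Hermite polynomials. Then $a_1=\mu$ and $\sum_ka_k^2t^k=\frac2\pi\arcsin t$. For $v$ in the unit ball of a real Hilbert space, set $\Psi(v)=\bigoplus_{k\ge3}a_kv^{\otimes k}$. This map is odd and uniformly continuous, and

$$
\langle\Psi(v),\Psi(v')\rangle=\psi(\langle v,v'\rangle),\qquad\psi(t)=\tfrac2\pi(\arcsin t-t).
$$

We have $\psi(1)=\nu$ and $|\psi(t)|\le\nu|t|^3$.

Define nested spaces by $\mathcal H_0=\mathbb R^N$ and $\mathcal H_{t+1}=\mathbb R^N\oplus\bigoplus_{k=3,5,\dots}\mathcal H_t^{\otimes k}$. Let $\Pi_t$ project onto $\mathcal H_t$, with $\Pi_{-1}=0$. Then $\Pi_{t+1}\Psi(v)=\Psi(\Pi_tv)$.

Starting from the standard basis $\tilde s^0_j=\tilde z^0_j=e_j$, assign vectors to the neurons $a$ of a network by

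$$
\tilde h^l=A^l\tilde s^{l-1},\qquad u_a=\frac{\tilde h_a}{\|\tilde h_a\|},\qquad\tilde z_a=\Psi(u_a),\qquad\tilde s_a=\mu u_a+\tilde z_a ,\tag{S1}
$$

with $u_a=0$ if $\tilde h_a=0$. For $a$ in layer $l$ we have $u_a\in\mathcal H_{l-1}$. All networks are represented in the same space $\mathcal H_L$.

### 2. Tame sequences

A sequence of networks, indexed by $N$, is *tame* if:

- **(T1)** $\|A^l\|=O(1)$ for every $l$.
- **(T2)** Every entry of every product $A^lA^{l-1}\cdots A^{l'}$, $l'\le l$, has modulus at most $\tau$.
- **(T3)** There are constants $\sigma_l>0$ such that $\|\tilde h_a\|=\sigma_l+o(1)$ for all $a$ in layer $l$.

Entrywise multiplication by a correlation matrix does not increase the operator norm. By induction, all families in Eq. (S1) therefore have Gram matrices of norm $O(1)$. Unrolling the recursion gives

$$
u^l=\sum_{l'=0}^{l-1}B^{ll'}\tilde z^{l'}+o(1),\qquad B^{ll'}=\frac{\mu^{l-1-l'}A^l\cdots A^{l'+1}}{\sigma_l\cdots\sigma_{l'+1}},\tag{S2}
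$$

where the remainder has a Gram matrix of norm $o(1)$.

For two tame sequences, possibly equal, put $\rho_{ab}=\langle u_a,u'_b\rangle$. We use two facts repeatedly.

**(P1)** For $0<\eta\le1$, the entries with $|\rho_{ab}|\le\eta$ contribute $O(\eta)$ to each absolute row and column sum of the matrix $(\psi(\rho_{ab}))$, and hence to its operator norm. This holds because the rows and columns of $\rho$ have Euclidean norm $O(1)$ and $|\psi(t)|\le|t|^3$.

**(P2)** $\langle\tilde s_a,\tilde s'_b\rangle=\frac2\pi\arcsin\rho_{ab}+o(1)$. To see this, expand $u'_b$ by Eq. (S2). Its coefficients are $O(\tau)$, and $\tilde z_a\perp\mathbb R^N$. So (P1) with $\eta=1$ gives $\langle\tilde z_a,u'_b\rangle=o(1)$. The other cross term is treated in the same way, leaving $\lambda\rho_{ab}+\psi(\rho_{ab})$.

### 3. Regular networks

Given a tolerance $\eta_N\to0$, call a network *regular* if:

- **(R1)** $\|A^l\|\le C$, (T2) holds, and each row of each product in (T2) has norm within $\eta_N$ of one.
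- **(R2)** $|\langle\tilde h_a,\tilde h_b\rangle-\delta_{ab}|\le\eta_N$ for all neurons $a,b$, in equal or different layers.
- **(R3)** $\|\Pi_{l-2}u_a\|^2\le0.95$ for every $l$ and every $a$ in layer $l$.

**Lemma 1.** If $\eta_N\to0$ slowly enough, a uniformly random network is regular with high probability.

*Proof.* We use three standard bounds for independent, centered, bounded entries [15, Theorems 2.2.6, 4.4.5 and 6.2.1]. An $N\times N$ matrix with such entries has norm $O(\sqrt N)$. A vector $\xi$ with such entries satisfies $|v\cdot\xi|\le\ln N$ for fixed $|v|=O(1)$. It also satisfies $|\xi^T\Gamma\xi-\mathbb E\,\xi^T\Gamma\xi|\le\sqrt N\ln N$ for fixed $\|\Gamma\|=O(1)$. Each bound fails with probability smaller than any power of $N$.

Induct on the layer, conditioning on the earlier ones. The entries, squared row norms and inner products in (R1) and (R2) are linear or quadratic forms in one or two new rows. They concentrate at their means. The mean of $\|\tilde h_a\|^2$ is the average of $\|\tilde s_b\|^2$ over the preceding layer, which is $1+o(1)$ by (P2). The mean squared row norm of a product is likewise the average for the preceding product. The other means vanish.

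Condition (R3) is trivial for $l=1$. If it holds for $b$ in layer $l$, then

$$
\|(1-\Pi_{l-1})\tilde s_b\|^2=\nu-\psi(\|\Pi_{l-2}u_b\|^2)\ge\nu(1-0.95^3)>0.051 .
$$

For $a$ in layer $l+1$, the quadratic form $\|(1-\Pi_{l-1})\tilde h_a\|^2$ concentrates at the average of these numbers. This gives (R3). ∎

Regularity is invariant under symmetries, and regular sequences are tame with $\sigma_l=1$. Put $\zeta_a=\tilde z_a/\sqrt\nu$. By (P1) and (R2), the family consisting of all $e_j$ and all $\zeta_a$ has Gram matrix $I+o(1)$ in operator norm. With Eq. (S2), this implies

$$
\operatorname{Gram}(\tilde s^l)\succeq(\nu-o(1))I .\tag{S3}
$$

## B. Overlap of Two Arbitrarily Correlated Networks

**Proposition 2.** For any two tame sequences,

$$
\frac1N\sum_i\Big|\mathbb E_x[s^L_is'^L_i]-\langle\tilde s^L_i,\tilde s'^L_i\rangle\Big|\to0 .\tag{S4}
$$

Since the sequences are arbitrary, the convergence is uniform over networks satisfying (T1)–(T3) with common constants and tolerances.

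### 1. Tensors and diagrams

For a tensor $T$ with at least two indices, let $|T|$ be the largest operator norm obtained by dividing its indices into two nonempty groups, inputs and outputs. For a diagonal tensor, this is the largest modulus of an entry.

Contracting two such tensors $T,T'$ along one index gives a tensor of norm at most $|T||T'|$. Indeed, in any division of the remaining indices, one tensor carries an input and the other an output. Directing the contracted index from the former to the latter expresses the result as a composition of two operators.

Write $x=\operatorname{sgn}g$, with $g$ standard Gaussian in $\mathbb R^N$. Let $I(T)=\sum T_{j_1\dots j_d}:\!g_{j_1}\cdots g_{j_d}\!:$ denote a Wick polynomial, with $d\ge1$. The Wick product is $I(T)\diamond I(T')=I(T\otimes T')$.

Call a family $(F_a)_{a\le N}$ *admissible* if $F_a$ is a sum of $O(1)$ terms $I(T_{a,\cdot})$, where each $T$ has bounded order and $|T|=O(1)$. Call it *flat* if, in addition, every slice $T_{a,\cdot}$ with at least two indices has $|T_{a,\cdot}|=O(\tau)$. The family $g$ is flat, and bounded rescaling of members preserves both properties.

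By the contraction rule, admissibility is preserved by matrices of bounded norm and by memberwise Wick powers. A Wick power amounts to contraction with a diagonal tensor.

Moreover, let $F$ be admissible, let $k\ge2$, and let $B$ have norm $O(1)$ and entries $O(\tau)$. Then $BF^{\diamond k}$ is flat. Indeed, its slice at $a$ is obtained by attaching $k$ tensors of $F$ to the diagonal tensor of order $k$ with entries $B_{ab}$.

**Lemma 3.** Let $U,U'$ be flat families whose members have variance one or are zero. Fix $k,k'\ge2$.

(i) Uniformly over nonzero members, the moments of $U_a$ converge to standard Gaussian moments, and $\|\mathrm{He}_k(U_a)-U_a^{\diamond k}\|_2\to0$.

(ii) $\sum_{a,b}\big|\mathbb E[U_a^{\diamond k}U_b'^{\diamond k'}]-\delta_{kk'}\,k!\,(\mathbb E\,U_aU'_b)^k\big|^2=o(N)$.

*Proof.* By Wick's theorem [16, Theorem 3.12], the expectation of a product of Wick products is a sum of full tensor contractions. The sum runs over pairings that never join two indices of the same Wick product. Regard a pairing as a graph whose vertices are the slices.

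Order the vertices in any way. Let each act as an operator from the indices joined to earlier vertices to those joined to later vertices. The contraction is bounded by the product of these operator norms. A vertex with both earlier and later neighbors contributes $O(\tau)$. Any other vertex contributes its Euclidean norm, which is $O(1)$.

A graph containing a three-vertex path therefore contributes $O(\tau)$. A graph containing a four-vertex path, or two disjoint three-vertex paths, contributes $O(\tau^2)$.

The graphs whose components all have two vertices sum to the value for jointly Gaussian variables with the same covariances. All other graphs contribute $O(\tau)$. This proves (i), because Hermite polynomials and Wick powers coincide for a standard Gaussian variable.

In (ii) the graphs are bipartite, and a connected bipartite graph without a four-vertex path is a star. Thus the only remaining graphs not already bounded by $O(\tau^2)$ consist of one star with at least two leaves and some two-vertex components. At least one two-vertex component occurs, since the side containing the center of the star has another vertex.

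The value $r_{ab}$ of that component is an entry of a product of two matrices of bounded norm. Hence $\sum_{a,b}r_{ab}^2=O(N)$, and the graph contributes $O(\tau|r_{ab}|)$. The sum in (ii) is $O(N^2\tau^4+N\tau^2)=o(N)$. ∎

### 2. Proof of Proposition 2

Put $z^0=x$ and $z^l=s^l-\mu h^l/\sigma_l$. Then $h^l/\sigma_l=\sum_{l'<l}B^{ll'}z^{l'}$ exactly.

Fix a truncation order $k_0$, and define for each network

$$
Z^0=\sum_{k\le k_0}\frac{a_k}{\sqrt{k!}}\,g^{\diamond k},\qquad F^l=\sum_{l'<l}B^{ll'}Z^{l'},\qquad Z^l=\sum_{3\le k\le k_0}\frac{a_k}{\sqrt{k!}}\,(U^l)^{\diamond k}.
$$

Here $U_a=F_a/\|F_a\|_2$ if $\|F_a\|_2\ge1/2$, and $U_a=0$ otherwise. By (T1), (T2) and Sec. B1, all $F^l$ and $U^l$ are flat.

For families with $O(N)$ members, write $F\approx F'$ if

$$
\lim_{k_0\to\infty}\limsup_{N\to\infty}\frac1N\sum_a\|F_a-F'_a\|^2=0 .
$$

Write $F\simeq F'$ if this holds after isometric embeddings in a common Hilbert space. The least value of $(\sum_a\|F_a-F_a'\|^2)^{1/2}$ over such embeddings is the Bures metric on Gram matrices. Its square is at most the trace norm of their difference [17]. Hence $\simeq$ is transitive, and it holds whenever the Gram matrices differ by $o(\sqrt N)$ in Frobenius norm. Both relations are preserved by matrices of bounded norm.

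We prove two statements by induction on $l$:

- **(a)** $Z^{l'}\approx z^{l'}$ for $l'\le l$, in both networks.
- **(b)** $(Z^{l'},Z'^{l'})_{l'\le l}\simeq(\tilde z^{l'},\tilde z'^{l'})_{l'\le l}$.

Both are immediate for $l=0$. Assume them for $l-1$.

By (b) and Eq. (S2), $(F,F')\simeq(u,u')$ jointly over layers $1,\dots,l$. The $u_a$ are unit vectors, so in any embedding $\|U_a-F_a\|\le\|F_a-u_a\|$. Therefore $U\approx F$ and $(U,U')\simeq(u,u')$.

Apply Lemma 3(ii) to every pair among $g$ and the families $U^{l'},U'^{l'}$. For the cross terms with $Z^0$, note that $g_j$ is orthogonal to all Wick powers of order at least three. Also $\mathbb E\,g_jU_a=O(\tau)$, so $\sum_{j,a}(\mathbb E\,g_jU_a)^6=O(1)$. We obtain

$$
(Z^0,Z,Z')\simeq(e,\Psi(U),\Psi(U'))\simeq(e,\Psi(u),\Psi(u')),
$$

where $e$ is orthogonal to the other members. The second relation uses the uniform continuity of $\Psi$. This proves (b).

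Lemma 3(i) and the convergence of the Hermite series give $Z^l\approx\operatorname{sgn}U^l-\mu U^l$. The inductive hypothesis (a) gives $U^l\approx h^l/\sigma_l$. For every $\eta>0$,

$$
\Pr(\operatorname{sgn}U_a\ne s_a)\le\Pr(|U_a|\le\eta)+\eta^{-2}\|U_a-h_a/\sigma_l\|_2^2 .
$$

The fraction of zero members vanishes in the iterated limit, and the other members are asymptotically Gaussian. Thus $\operatorname{sgn}U^l\approx s^l$, which proves (a).

Finally, $s^L=z^L+\mu\sum_{l'<L}B^{Ll'}z^{l'}$, and $\tilde s^L$ obeys the same relation up to $o(1)$. Hence $(s^L,s'^L)\simeq(\tilde s^L,\tilde s'^L)$. Neither side depends on $k_0$, and Eq. (S4) follows by Cauchy–Schwarz. ∎

## C. Layerwise Convergence

For regular $w,w'$, let $\Delta_l$ be the minimum of $N^{-1}\sum_a\|u_a\pm u'_{b(a)}\|$ over all signs and all bijections $a\mapsto b(a)$ between their $l$th layers.

**Lemma 4.** Uniformly over regular pairs with $Q(w,w')\ge q$,

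$$
\Delta_l\le C\,2^{-2^j}+o(1)\qquad\text{if } j\ge0,\quad l\le L-\tfrac12D(q)-C-j .\tag{S5}
$$

If $1-q\le c$, then also

$$
\Delta_L\le C(1-q)+o(1),\qquad\sum_{l<L}\Delta_l\le C(1-q)^2+o(1).\tag{S6}
$$

We prove this in Secs. C1–C4 and deduce Theorem 2 in Sec. C5.

### 1. A single neuron

Let $\mathcal P$ project onto the span of all $e_j$ and $\zeta'_b$. This span contains every $u'_b$ and $\tilde s'_b$. Define

$$
\Lambda_{ab}=\langle\zeta_a,\zeta'_b\rangle,\qquad\omega_a=\sum_b|\Lambda_{ab}|,\qquad\theta_a=\|\mathcal Pu_a\|^2,\qquad d_a=\min_{b,\pm}\|u_a\pm u'_b\|,
$$

where $b$ ranges over all layers of $w'$. With $r=\max_b|\rho_{ab}|$, we have $r^2\le\theta_a$ and $d_a^2=2(1-r)\ge1-\theta_a$.

The function $\chi(r)=\psi(r)/(\nu r^2)$ is increasing and satisfies $\chi(r)\le r$. The square-root singularity of $\arcsin$ at one also gives $\chi(r)\le1-c\sqrt{1-r}$ on $[0,1]$.

Fix $\eta>0$. By (P1), the terms with $|\rho_{ab}|\le\eta$ contribute $O(\eta)$ to $\omega_a$. There are $O(\eta^{-2})$ other terms, and their vectors $u'_b$ are asymptotically orthonormal by (R2). Over these terms, Bessel's inequality gives $\sum\rho_{ab}^2\le\theta_a+o(1)$. Letting $\eta\to0$ slowly yields $\omega_a\le\theta_a\chi(r)+o(1)$, so

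$$
\omega_a\le\theta_a^{3/2}+o(1),\qquad\omega_a\le1-c\,d_a+o(1).\tag{S7}
$$

With the networks exchanged, this shows that the absolute column sums of $\Lambda$ are at most $1+o(1)$. For a coefficient vector $v$ of bounded norm, Cauchy–Schwarz then gives

$$
\Big\|\mathcal P\sum_av_a\zeta_a\Big\|^2=\sum_b\Big(\sum_av_a\Lambda_{ab}\Big)^2+o(1)\le\sum_av_a^2\,\omega_a+o(1).\tag{S8}
$$

### 2. Evolution towards the input

It suffices to prove Lemma 4 along a subsequence of any given sequence of pairs. We may thus assume that the following limits exist, as do their counterparts with the networks exchanged:

$$
\Theta_l=\lim\max_{a\in\text{layer }l}\theta_a,\qquad\bar d_l=\lim\frac1N\sum_{a\in\text{layer }l}d_a,\qquad\Theta_{L+1}=\lim\frac1N\sum_i\|\mathcal P\tilde s^L_i\|^2 .
$$

Consider Eq. (S2) for a neuron in layer $l$. By (R1), its squared coefficients sum asymptotically to $\lambda^{l-1}$ on the $e_j$, and to $\nu\lambda^{l-1-l'}$ on the $\zeta_a$ of layer $l'$. These weights add up to one. The projection $\mathcal P$ preserves $\mathbb R^N$ and its orthogonal complement. Equations (S7) and (S8) therefore give, for $l\le L$,

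$$
\Theta_l\le V_l,\qquad\text{where}\quad V_1=1,\quad V_{l+1}=\lambda V_l+\nu\,\Theta_l^{3/2}.\tag{S9}
$$

On the immediately preceding layer, every squared coefficient equals $\nu/N$, because the weights are binary. Use the second bound in Eq. (S7) on that layer, and $\omega_a\le1+o(1)$ on the others. With $\alpha_l=1-\Theta_l$, we obtain

$$
\alpha_l\le\bar d_l^{\,2}\le C_0\,\alpha_{l+1}^2\qquad(1\le l\le L)\tag{S10}
$$

for an absolute constant $C_0\ge1$. For $l=L$, the same argument applies to $\tilde s_i^L=\mu u_i+\sqrt\nu\,\zeta_i$ after averaging over $i$.

Let $\delta=1/(2C_0)$, and let $t\le L+1$ be the largest index with $\alpha_t\le\delta$. It exists because $\alpha_1=0$. Iterating Eq. (S10) gives

$$
\bar d_{t-j}\le(C_0\alpha_t)^{2^{j-1}}\le2^{-2^{j-1}}\qquad(1\le j<t).\tag{S11}
$$

### 3. Evolution towards the output

For $l>t$ we have $\Theta_l<1-\delta$, so $V_{l+1}\le(\lambda+\nu\sqrt{1-\delta})V_l$. Hence $\sum_{l>t}\sqrt{V_l}\le C$. Equation (S9) also gives $V_{l+1}\le\lambda V_l(1+\sqrt{V_l})$. Together these imply $V_l\le C\lambda^{(l-t)_+}$.

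Define $t'$ in the same way with the networks exchanged. The operator norm of a matrix is at most the geometric mean of its largest absolute row and column sums. By Eq. (S7), the block of $\Lambda$ between layers $l$ and $l'$ thus has norm at most

$$
C\mu^{\frac32(l-t)_++\frac32(l'-t')_+}+o(1).
$$

The coefficients of $\tilde s^L_i$ have asymptotic norm $\mu^L$ on the inputs and $\sqrt\nu\,\mu^{L-l}$ on layer $l$. Proposition 2 now yields

$$
q\le\mu^{2L}+C\sum_{l,l'=1}^L\mu^{2L-l-l'}\,\mu^{\frac32(l-t)_++\frac32(l'-t')_+}\le C\mu^{2L-t-t'} .
$$

Consequently

$$
\max(t,t')\ge L-\tfrac12D(q)-C .\tag{S12}
$$

### 4. Matching the neurons

By (R3), if $a$ and $b$ lie in different layers, then $\|u_a\pm u'_b\|\ge\sqrt{0.05}>1/5$. Every neuron with $d_a<1/5$ therefore has its nearest partner in its own layer. By (R2), distinct such neurons have distinct partners.

The other neurons of layer $l$ form a fraction at most $5\bar d_l+o(1)$. Matching them arbitrarily gives $\Delta_l\le11\bar d_l+o(1)$.

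Since $\Delta_l$ is symmetric in the two networks, we may assume $t\ge t'$. Then Eqs. (S11) and (S12) prove Eq. (S5).

Proposition 2 and $\mathcal P\tilde s'^L_i=\tilde s'^L_i$ give $\alpha_{L+1}\le2(1-q)$. If $1-q\le\delta/2$, then $t=L+1$, and Eq. (S11) proves Eq. (S6). ∎

### 5. Matching the weights: proof of Theorem 2

Apply a symmetry so that the optimal matching in each hidden layer is the identity, with distances $\|u_a-u'_a\|$. For a neuron $a$ in hidden layer $l$, let $v$ be the difference between the $a$th rows of $A^l$ and $A'^l$. The fraction of differing weights in this row is $|v|^2/4$.

If $l=1$, then $|v|=\|u_a-u'_a\|$. If $l>1$, let $b$ range over layer $l-1$. By Eq. (S2),

$$
\sqrt\nu\,|v|^2=\Big\langle u_a,\sum_bv_b\zeta_b\Big\rangle-\Big\langle u'_a,\sum_bv_b\zeta'_b\Big\rangle+o(1)\le2\|u_a-u'_a\|+\Big\|\sum_bv_b(\zeta_b-\zeta'_b)\Big\|+o(1).
$$

The square of the last norm is $2v^T(I-\Lambda)v+o(1)$, with $\Lambda$ restricted to layer $l-1$ of both networks. Row $b$ of $I-\Lambda$ has absolute sum at most

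$$
2(1-\Lambda_{bb})+o(1)\le C\|u_b-u'_b\|+o(1).
$$

Since $|v_b|\le2/\sqrt N$, that square is at most $C\Delta_{l-1}+o(1)$.

Averaging over $a$, the fraction of differing weights in layer $l$ is at most $C(\Delta_l+\sqrt{\Delta_{l-1}})+o(1)$, where $\Delta_0=0$. Equation (S5) proves Theorem 2 after the constant in the range of $l$ is increased. ∎

## D. Upper Bound on the Entropy

### 1. Regular networks near a regular network

Fix a regular $w'$. For each regular $w$ with $Q(w,w')\ge q$, record the optimal signed matchings of all layers. Record also each matched distance, rounded up to a multiple of $1/N$. There are $2^{O(N\ln N)}$ possible records.

Given the record and the layers of $w$ before $l$, the family $\tilde s^{l-1}$ is known. Suppose a neuron in layer $l$ has recorded distance $d$. Any two possible rows for this neuron produce vectors $\tilde h$ within $2d+o(1)$ of each other. By Eq. (S3), these rows differ in a fraction at most $d^2/\nu+o(1)\le3d^2+o(1)$ of their entries. The number of bits per weight needed to specify the row is thus at most

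$$
H_2(\min\{\tfrac12,3d^2\})+o(1)\le\min\{1,Cd\}+o(1).\tag{S13}
$$

Each record therefore corresponds to at most $2^{N^2[\sum_l\min(1,C\Delta_l)+o(1)]}$ networks. By Lemma 4, the number of regular $w$ with $Q(w,w')\ge q$ is at most

$$
2^{N^2[D(q)/2+C]},\qquad\text{and at most}\quad2^{C(1-q)N^2}\quad\text{if }1-q\le c.\tag{S14}
$$

### 2. Arbitrary candidates

Let $w$ be any network, and let $\mathcal L(w)$ be the set of regular networks with overlap at least $q$ with $w$. We use the second-moment argument behind the Johnson bound of coding theory.

Choose a maximal subset of $\mathcal L(w)$ whose pairwise overlaps are below $q^2/2$, and let $n$ be its size. Overlap is an inner product in which every network function has norm one. Applying Cauchy–Schwarz to the sum of the $n$ functions gives $(nq)^2\le n+n^2q^2/2$, so $n\le2/q^2$.

Every member of $\mathcal L(w)$ has overlap at least $q^2/2$ with one of these $n$ regular networks. Since $D(q^2/2)/2\le D(q)+C$, Eq. (S14) gives

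$$
|\mathcal L(w)|\le2^{N^2[D(q)+C]}.
$$

Any two members of $\mathcal L(w)$ also have overlap at least $2q-1$. For $1-q\le c$, Eq. (S14) therefore gives $|\mathcal L(w)|\le2^{C(1-q)N^2}$.

Now count pairs in two ways:

$$
\sum_{\hat w\text{ regular}}\#\{w:\ Q(\hat w,w)\ge q\}=\sum_w|\mathcal L(w)| .
$$

By Markov's inequality and Lemma 1, with high probability $S(q)\le D(q)+C$, and $S(q)\le C(1-q)\le CD(q)$ when $1-q\le c$. When $1-q>c$, the quantity $D(q)$ is bounded below, so the first bound also gives $S(q)\le CD(q)$. Together with $S\le L$, this proves both upper bounds in Theorem 1. ∎

### 3. A separate constraint on every output

Suppose each output must have error at most $\varepsilon\le c$, and redefine $\mathcal L(w)$ accordingly. Two of its members disagree on each output with probability at most $2\varepsilon$. By Proposition 2 and (P2), $\|u_i-u'_i\|\le2\pi\varepsilon+o(1)$ for all but $o(N)$ outputs.

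Use the identity matching in the last layer. By Eq. (S13), that layer contributes at most $H_2(12\pi^2\varepsilon^2)+o(1)$. By Eq. (S6), the hidden layers together contribute at most $C\varepsilon^2+o(1)$. The same double counting bounds the entropy by $C\varepsilon^2\ln(1/\varepsilon)$ with high probability.

## E. Lower Bound on the Entropy

**Proposition 5.** There is an absolute constant $m_0$ such that, for each integer $m_0\le m\le L$, with high probability $S(c\mu^m/m^4)\ge m-2$.

### 1. The block ensemble

Take $m_0\ge20$, and put $K=m^2$ and $\beta^2=\pi/(2K)$. Divide $\{1,\dots,N\}$ into $r=\lfloor N/K\rfloor$ complete blocks of size $K$ and at most one shorter block. Write $[i]$ for the block containing $i$.

The candidate copies the first $L-m$ layers of the reference. In each of the next $m-1$ layers, independently, it uses

$$
w_{ij}=J_{[i][j]}\,\Xi_{ij},\tag{S15}
$$

where the $J$'s are uniform signs and the $\Xi$'s are signs of mean $\beta$, all independent. The output layer is chosen in Sec. E3.

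We first show, layer by layer, that the candidate is tame with high probability. The matrix in Eq. (S15) is the sum of $(\beta J_{[i][j]})$ and a matrix whose entries, given $J$, are independent and centered. This gives (T1). Each row consists of independent centered blocks of bounded size, so Hoeffding's inequality gives (T2).

Let $\Gamma$ be the Gram matrix of the preceding family $\tilde s$. Apply the concentration bounds of Sec. A3 first to $\Xi-\beta$ and then to $J$. For $a,b$ in the same block,

$$
\langle\tilde h_a,\tilde h_b\rangle=y+(1-\beta^2)\delta_{ab}+o(1),\qquad y=\frac{\beta^2}N\sum_{[i]=[j]}\Gamma_{ij}.
$$

This gives (T3). By (R2) and (P2), the limiting values in the $j$th block layer obey

$$
y_1=\beta^2,\qquad\sigma_{(j)}^2=1-\beta^2+y_j\ge1,\qquad y_{j+1}=\beta^2\Big[1+(K-1)\frac2\pi\arcsin\frac{y_j}{\sigma_{(j)}^2}\Big].
$$

Hence $y_{j+1}\le\beta^2+y_j+y_j^3$. Since $(\pi/m)^3\le\beta^2$, induction gives $y_j\le2j\beta^2\le\pi/m$. Therefore

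$$
\prod_{j=1}^{m-1}\sigma_{(j)}^2\le e^\pi .\tag{S16}
$$

### 2. Transmission of a subspace

Define

$$
\hat T=\mu^{m-1}\hat A^{L-1}\cdots\hat A^{L-m+1},\qquad T=\frac{\mu^{m-1}}{\prod_j\sigma_{(j)}}\,A^{L-1}\cdots A^{L-m+1}.
$$

Let $\Gamma_0$ be the Gram matrix of the shared family $\tilde s^{L-m}$. Let $X$ be the matrix of inner products between the reference's and the candidate's families $\tilde s^{L-1}$.

Take one hidden neuron from each network, at least one of them outside the shared layers. The row of an unshared neuron is centered, and it is independent of its own inputs and of the other neuron's vector. Hoeffding's inequality gives $\rho=o(1)$ for all such pairs, with high probability.

Now unroll Eq. (S1) back to layer $L-m$. By (P1), every term involving an unshared residual contributes $o(1)$ in operator norm. Using (P2) for the entries, we get

$$
\|X-\hat T\,\Gamma_0\,T^T\|=o(1),\qquad\max_{i,j}|X_{ij}|=o(1).\tag{S17}
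$$

We need the following form of Ref. [15, Theorem 4.6.1]. Let $Y_1,\dots,Y_R$ be independent copies of a centered vector $Y$ satisfying $\mathbb Ee^{Y\cdot v}\le e^{\mathbb E(Y\cdot v)^2}$ for all $v$. Fix a subspace of dimension at most $n\le R$. With probability at least $1-2e^{-n}$, all $v$ in that subspace satisfy

$$
\Big[\frac1R\sum_i(Y_i\cdot v)^2\Big]^{1/2}\ge\big(1-C\sqrt{n/R}\big)\big[\mathbb E(Y\cdot v)^2\big]^{1/2}.\tag{S18}
$$

Take $n=\lfloor N/K^2\rfloor$. For a block $\mathcal B$, write $v(\mathcal B)=\sum_{j\in\mathcal B}v_j$, and set

$$
\|v\|_\circ^2=\frac1K\sum_{\mathcal B\text{ complete}}v(\mathcal B)^2\le|v|^2 .
$$

In a block layer, let $Y_{\mathcal B}$ be the average of the $K$ rows of $w^l$ in a complete block. These $r$ vectors are independent and identically distributed, with

$$
\mathbb E(Y\cdot v)^2=\beta^2\sum_{\mathcal B}v(\mathcal B)^2+\frac{1-\beta^2}K|v|^2\ge\frac{\|v\|_\circ^2}{\mu^2}.
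$$

Hoeffding's lemma gives $\ln\mathbb Ee^{Y\cdot v}\le\frac12[\beta^2\sum_{\mathcal B}v(\mathcal B)^2+|v|^2/K]$. Since $\beta^2\le1/2$, Eq. (S18) applies with $R=r$.

Also $\|A^lv\|_\circ^2=(K/N)\sum_{\mathcal B\text{ complete}}(Y_{\mathcal B}\cdot v)^2$. On any subspace of dimension at most $n$ chosen independently of this layer, we conclude that with high probability

$$
\mu\|A^lv\|_\circ\ge(1-C/m)\|v\|_\circ .\tag{S19}
$$

Start with the span of the indicators of $n$ complete blocks, on which $\|v\|_\circ=|v|$, and apply Eq. (S19) to its successive images. By Eq. (S16), $T$ has $n$ singular values at least $c$, provided $m_0$ is large enough. By Eq. (S3), so does $\Gamma_0T^T$.

The factors of $\hat T$ are independent of $\Gamma_0T^T$. By Eq. (S18) with $R=N$, each matrix $\hat A^l$ multiplies lengths on the current $n$-dimensional image by at least $1-C/m^2$. With Eq. (S17), the trace norm of $X$ therefore satisfies

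$$
\|X\|_1\ge c\,\mu^mN/m^4\tag{S20}
$$

with high probability.

### 3. The output layer

Condition on all hidden layers, and choose an orthogonal matrix $O$ with $\operatorname{tr}(XO)=\|X\|_1$. Represent the output rows of the reference as $\hat w^L_i=\operatorname{sgn}\gamma_i$, with independent standard Gaussian vectors $\gamma_i$. Give the candidate the rows

$$
w^L_i=\operatorname{sgn}(O\gamma_i).
$$

Given the hidden layers, these rows are independent and uniform. The whole candidate is therefore tame with high probability, with $\sigma_L=1$. Moreover, $\rho_{ii}=N^{-1}(\hat w^L_i)^TXw^L_i+o(1)$.

Using $|\arcsin t-t|\le t^2$, $\sum_{j,k}O_{jk}^2=N$ and Eq. (S17), we find

$$
\mathbb E\,(\hat w^L_i)^TXw^L_i=\frac2\pi\sum_{j,k}X_{kj}\arcsin O_{jk}=\frac2\pi\|X\|_1+o(N).
$$

This bilinear form has fluctuations $o(N)$. Indeed, replace $\operatorname{sgn}$ by a bounded Lipschitz function within $\eta$ of it in Gaussian $L^2$. Since $\|X\|=O(1)$, the form changes by $O(\eta N)$ in $L^1$. For fixed $\eta$, the new form has gradient $O(\sqrt N)$, so the Gaussian Poincaré inequality bounds its variance by $O(N)$. Now let $\eta\to0$.

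By Eq. (S20), with high probability all but $o(N)$ outputs have $\rho_{ii}\ge c\mu^m/m^4$. Then (P2) and Proposition 2 give

$$
Q(\hat w,w)\ge c\,\mu^m/m^4\tag{S21}
$$

with high probability, jointly over the reference and the construction.

### 4. Counting

With high probability, the fraction of negative entries among the $(m-1)N^2$ variables $\Xi$ is $(1-\beta)/2+o(1)$. Each such array has probability at most

$$
2^{-(m-1)N^2[H_2((1-\beta)/2)-o(1)]}.
$$

For all but a vanishing fraction of references, this event and Eq. (S21) hold together with conditional probability at least $1/2$. Fix such a reference, and fix a value of $J$ for which this remains true. Distinct arrays $\Xi$ then give distinct candidates. Since $H_2((1-\beta)/2)\ge1-\beta^2$, their entropy is at least

$$
(m-1)(1-\beta^2)-o(1)\ge m-2 .
$$

This proves Proposition 5. ∎

For large $M$, take $m=\lfloor M-C\ln(2+M)\rfloor$. With $C$ large enough, $c\mu^m/m^4\ge\mu^M\ge q$. This proves the additive lower bound in Theorem 1. For bounded $M$, that bound is trivial after increasing $C$.

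For the multiplicative lower bound, keep the hidden layers and $\lceil qN\rceil$ output rows of the reference, and choose the other rows freely. Negating all free rows reverses their contribution to the overlap, so at least half of the choices have overlap at least $q$. Thus

$$
S(q)\ge1-q-o(1)\ge c\min\{1,D(q)\}.
$$

This gives $S\ge cM$ for bounded $M$, and the additive bound gives it for large $M$. Theorem 1 is proved. ∎

To see that the coefficient in Theorem 2 is optimal, repeat the construction with independent uniform layers in place of Eq. (S15). Both networks are then uniformly distributed, and hence regular with high probability. The estimate for $\hat T$ now applies to $T$ as well, and it gives $Q\ge c\mu^{2m}/m^4$.

By Hoeffding's inequality and a union bound over the $2^{O(N\ln N)}$ symmetries, layers $L-m+1,\dots,L-1$ differ in a fraction $1/2-o(1)$ of their weights under every symmetry. For small $q$ and $L\ge D(q)/2$, we may take $m=\lfloor D(q)/2-C\ln D(q)\rfloor$.

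## F. The Entropy of Independent Flips

In Eq. (3) we may assume $p^l<1/2$, since replacing $p^l$ by $1-p^l$ changes only signs. For $0<t\le1$, define

$$
\kappa(t)=\sup_{0<p<1/2}\frac{H_2(p)}{\ln\big(\pi t/[2\arcsin((1-2p)t)]\big)} .
$$

The value $\kappa(1)$ is finite, because its denominator is at least $c\sqrt p$. As $t\to0$,

$$
\kappa(t)\to\kappa=\max_{0<p<1/2}\frac{H_2(p)}{\ln\big(\pi/[2(1-2p)]\big)}\approx0.759,
$$

with the maximum near $p=0.17$.

If $q^{l-1}\le t$, convexity of $\arcsin$ gives $H_2(p^l)\le\kappa(t)\ln(q^{l-1}/q^l)$. The sequence $q^l$ is nonincreasing. Summing separately before and after it crosses $t$ gives

$$
S_{\rm flip}(q)\le\kappa(1)\ln(1/t)+1+\kappa(t)\ln(1/q).
$$

Hence $S_{\rm flip}(q)\le(\kappa+o(1))\ln(1/q)$ as $q\to0$, uniformly in $L$.

If instead $q=1-2\varepsilon$ with $\varepsilon$ small, then both $1-2p^L$ and $q^{L-1}$ are at least $\cos\pi\varepsilon$. Therefore

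$$
S_{\rm flip}(1-2\varepsilon)\le H_2(\pi^2\varepsilon^2/4)+\kappa(1)\ln\frac1{\cos\pi\varepsilon}\le C\varepsilon^2\ln\frac1\varepsilon .
$$
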